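# Fermi Acceleration in Position Constrained Control of Two-Joint Robotic Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work examines whether a narrow position barrier can replace the model-dependent damping term of a desired model compensation based adaptive robot controller. Smooth periodic desired trajectories and logarithmic or tangent barriers are considered. Without that term the position constraint still holds. However, the velocity of a lightly damped two-joint arm can grow exponentially, at a rate that does not vanish as the constraint is tightened. The limit of the worst-case rate is computed exactly when, in units of the error bounds, the off-diagonal inertia is nonzero and at most 0.3 times each diagonal inertia in magnitude. A damping condition that restores tracking for narrow logarithmic barriers is also given, and its constant is shown to be optimal.

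## I. Introduction

A barrier Lyapunov function (BLF) confines the tracking error by means of a spring that becomes infinitely stiff at the boundary of the allowed region [2], [3]. Such a spring stores energy but does not remove it. A bound on the position error therefore says little by itself about the velocity.

Gul, Zergeroglu, Tatlicioglu and Kilinc [1] combined joint-wise barriers with the desired compensation adaptive law of [4], and an output feedback version followed in [5]. The controller of [1] needs bounds on the uncertain model in one place only. This is a damping term $v_R$, which dominates the mismatch between the actual and the desired dynamics. Yet the barrier already holds the robot as close to the desired trajectory as the user wishes. It is natural to ask whether $v_R$ can be dropped once the barrier is narrow enough and, if not, how much damping is really needed.

One line of research suggests that little should be needed. With a linear spring, PD-controlled revolute manipulators are input-to-state stable [6], [7], so a bounded feedforward torque cannot make the velocity diverge. For one joint, PID regulation works with an arbitrarily small derivative gain [8]. The lower bounds on damping in [1], [4], [9] are only sufficient conditions.

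Another line concerns Fermi acceleration, the growth of energy in billiards with moving walls. Gelfreich and Turaev [10], [11] obtained it by switching between periodic orbits of the frozen system. Their systems are Hamiltonian and have a hyperbolic horseshoe, which a polygonal billiard lacks. Exponential acceleration in rectangles with moving slits was proposed in [12] and proved in resonant cases in [13], [14]. Turaev and Rom-Kedar [15] studied how a steep potential scatters a trajectory that hits a corner into an interval of directions.

In this work, the controller of [1] without $v_R$ is shown to be capable of Fermi acceleration. Let $N(t)$ be the inertia matrix along a smooth $T$-periodic desired trajectory, in units that make the error bounds equal. Let $D$ be the derivative gain plus the viscous friction. For two joints with $0<|N_{12}|\le0.3\min\{N_{11},N_{22}\}$, the largest exponential growth rate of the velocity tends to $\max\{\lambda,0\}$ as the bounds shrink, where

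$$
\lambda\triangleq\frac1T\int_0^T\max_{1\le j\le4}\left(-\frac{v_j^\top(D+\frac12\dot N)v_j}{v_j^\top Nv_j}\right)dt, \tag{1}
$$

$$
v_1=(N_{22},-N_{12}),\quad v_2=(-N_{12},N_{11}),\quad v_3=(1,1),\quad v_4=(1,-1).
$$

This number does not depend on the barrier, the adaptation gain or gravity. For small damping, exponential growth is also proved without the bound 0.3, under a mild condition on $N$. No necessary damping condition appears to have been known for these controllers.

The idea of switching between orbits comes from [10], [11], and corner scattering [15] takes the place of their horseshoe. Unlike the results of [10]–[14], the present one includes viscous dissipation, and it gives the optimal rate on a convex polygon. The proofs are self-contained.

## II. Robot Model and Properties

This section fixes the model and the properties used later. An $n$-joint manipulator is described by

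$$
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F_d\dot q=\tau, \tag{2}
$$

where $M$, $C$, $G$ are smooth and $F_d$ is constant, diagonal and positive semidefinite. The desired trajectory $q_d(t)$ is smooth and $T$-periodic.

**Property 1.** $M(q)$ is symmetric and positive definite.

**Property 2.** $C(q,\xi)\nu=C(q,\nu)\xi$ and $\xi^\top(\dot M-2C(q,\dot q))\xi=0$ for all $\xi,\nu$.

**Property 3.** There are a constant unknown vector $\theta$ and a smooth $T$-periodic matrix $Y_d(t)$ with
$$Y_d\theta=M(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d+G(q_d)+F_d\dot q_d.$$

## III. Control Problem and Error System Development

This section introduces the controller, the error system and the growth rate. Let $e\triangleq q_d-q$ and $r\triangleq\dot e+\alpha e$. The constraints $|e_i|<\Delta_i$ will be tightened with their ratios fixed. A diagonal change of joint units preserves the form of all equations, so it is assumed that $\Delta_i=\Delta\le1$ for every $i$. All hypotheses on the inertia refer to these units.

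With $v_R$ removed, the controller of [1] is

$$
\tau=Y_d\hat\theta+K_rr+K_e(e)e,\qquad \dot{\hat\theta}=\Gamma Y_d^\top r, \tag{3}
$$

where $\alpha,K_r,\Gamma$ are constant, diagonal and positive definite. The two barrier designs are

$$
K_e=\operatorname{diag}\left\{\frac{k_i}{\Delta^2-e_i^2}\right\},\qquad
K_e=\operatorname{diag}\left\{k_i\left(1+\tan^2\frac{\pi e_i^2}{2\Delta^2}\right)\right\},
$$

with $k_i>0$. In both cases $K_ee=\nabla B$, where $B(e)=\sigma\sum_ik_ib(e_i/\Delta)$:

- For the logarithmic design, $\sigma=1$ and $b(x)=-\frac12\ln(1-x^2)$.
- For the tangent design, $\sigma=\Delta^2$ and $b(x)=\frac1\pi\tan(\pi x^2/2)$.

Since $b$ is even and convex,

$$
0\le b(x)\le\mu|b'(x)|+b(1-\mu)\qquad(0<\mu<1). \tag{4}
$$

Define
$$\tilde\theta\triangleq\theta-\hat\theta,\qquad N(t)\triangleq M(q_d(t)),\qquad D\triangleq K_r+F_d,\qquad Q\triangleq D+\tfrac12\dot N.$$
Below, $c$ and the constants in $\mathcal O(\cdot)$ are independent of $\Delta$ and of the solution. Substituting (3) into (2) and using Properties 2 and 3 gives

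$$
M(q)\ddot e+C(q,\dot q)\dot e+\left[D+C(q,\dot q_d)\right]\dot e+\nabla B=Y_d\tilde\theta+\mathcal O(\|e\|). \tag{5}
$$

Two energies and a remainder bound will be used:

$$
E\triangleq\tfrac12\dot e^\top M(q)\dot e+B,\qquad H\triangleq E-e^\top Y_d\tilde\theta,\qquad R\triangleq1+\|\dot e\|^2+\|\tilde\theta\|.
$$

**Lemma 1.** *Every solution that starts inside the constraint set exists and stays inside it for all time. Moreover,*

$$
\|\tilde\theta(t)-\tilde\theta(t_0)\|\le c\Delta(1+|t-t_0|), \tag{6}
$$

$$
\frac d{dt}(M\dot e)=-\nabla B+\mathcal O(R),\qquad \dot H=-\dot e^\top Q\dot e+\mathcal O(\Delta R). \tag{7}
$$

*Proof.* The derivative of $\tilde\theta+\Gamma Y_d^\top e$ is $\Gamma(\dot Y_d^\top-Y_d^\top\alpha)e$, which proves (6). The first part of (7) follows from (5). By Property 2,

$$
\dot E=-\dot e^\top Q\dot e+\dot e^\top Y_d\tilde\theta+\mathcal O(\Delta)(1+\|\dot e\|^2).
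$$

Subtracting the derivative of $e^\top Y_d\tilde\theta$ gives the second part. Finally, $|\dot E|\le c(1+E+\|\tilde\theta\|^2)$. Hence $E$, and with it $B$, is bounded on bounded time intervals. ∎

The *growth rate* of a solution is $\limsup_{t\to\infty}t^{-1}\ln(1+\|\dot q(t)\|)$. Its supremum over all solutions inside the constraint set is denoted by $\Lambda(\Delta)$. The problem is to determine $\Lambda(\Delta)$ for small $\Delta$.

## IV. Design of Accelerating Solutions

This section constructs solutions with positive growth rate. Throughout it, $n=2$ and $N_{12}(t)\ne0$ for all $t$.

### A. The frozen table

Let $P_t$ be the square $[-1,1]^2$ with the inner product $N(t)$, whose norm is written $|\cdot|$. It is a Euclidean parallelogram with corner angles

$$
\Omega=\frac\pi2\pm\eta,\qquad \sin\eta=\frac{|N_{12}|}{\sqrt{N_{11}N_{22}}},\qquad 0<\eta<\frac\pi2.
$$

A state $(t,e,\dot e,\tilde\theta)$ is *$\kappa$-fast* if $H>0$ and

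$$
\Delta+\frac{\sigma+\Delta+\Delta\|\tilde\theta\|}{H}\le\kappa. \tag{8}
$$

A solution starting at time $t_0$ with $H=H_0$ is rescaled by $x=e/\Delta$ and $s=(t-t_0)\sqrt{2H_0}/\Delta$. Primes on paths denote $d/ds$. The next lemma is a penalization limit of the kind used in [16].

**Lemma 2.** *Consider solutions with $\kappa$-fast initial states, where $\kappa\to0$ and $t_0\to t_*$ modulo $T$. On bounded $s$-intervals, a subsequence of the rescaled paths converges uniformly, with $x'$ converging in $L^2$, to a unit-speed path in $P_{t_*}$. Furthermore:*

1. *In the interior, the limit is straight and the convergence is $C^1$.*
2. *At a transversal hit on a side, away from the corners, the limit reflects specularly.*
3. *Let $z$ be a corner. While the limit avoids the two sides not containing $z$, the function $|x-z|^2$ converges in $C^1$ to a quadratic with leading coefficient 1. If the limit hits $z$, it leaves along a straight ray.*

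*Proof.* Put $y=M(q)x'$ and $F_i=\sigma k_ib'(x_i)/(2H_0)$. On bounded $s$-intervals, (8) and Lemma 1 give $t-t_0=\mathcal O(\kappa)$, $H/H_0=1+\mathcal O(\kappa)$ and

$$
y'=-F+\mathcal O(\kappa),\qquad x'^\top y+B/H_0=1+\mathcal O(\kappa).
$$

Thus $x'$ and $y$ are bounded, and integrating $(x^\top y)'$ bounds $\int x^\top F\,ds$. Now $x_iF_i\ge0$, and for each $\mu>0$, $F_i\to0$ uniformly where $|x_i|\le1-\mu$. Hence $F$ is bounded in $L^1$, and (4) gives $B/H_0\to0$ in $L^1$. Since $y$ has bounded variation, Helly's theorem gives the stated convergence, and the limit has unit speed. In the interior $y'\to0$ uniformly, which proves item 1.

Near a hit on one side, the limiting acceleration is a nonnegative measure times the inward normal. The tangential velocity is therefore constant, and so is the modulus of the normal velocity. The distance to the side is convex, and item 2 follows.

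In the situation of item 3, $(x-z)^\top F\to0$ in $L^1$, because $F_i$ concentrates where $x_i$ is close to $z_i$. Hence $((x-z)^\top y)'\to1$ in $L^1$. Since $(|x-z|^2)'=2(x-z)^\top y+\mathcal O(\kappa)$, the first assertion follows. If the limit hits $z$ at $s_0$, then $|x-z|=|s-s_0|$, and unit speed forces radial motion. ∎

### B. Scattering at the corners

Opposite corners are identified through $x\mapsto-x$, which leaves one obtuse and one acute corner. A ray from a corner into the table has a *direction* $\phi\in(0,\Omega)$, measured from the side parallel to the $x_1$-axis. Two directions at the same corner are *compatible* if

$$
|\phi-\phi'|<2\eta<\phi+\phi'<2\Omega-2\eta. \tag{9}
$$

A direction is *regular* if $\eta<\phi<\Omega-\eta$. Regular directions less than $2\eta$ apart are compatible. Neither notion depends on the side from which directions are measured.

Three kinds of paths are needed.

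- A *link* is a billiard trajectory through the interior from a corner to a corner, meeting no corner in between. Each of its two ends has a direction.
- A *chain* is a finite sequence of links in which the final direction of each link is compatible with the initial direction of the next.
- A *loop* is a link whose two ends have the same regular direction at the same corner.

Chains can be reversed. A loop is its own reverse and can follow itself. By unfolding the reflections, links and chains persist smoothly under small changes of $t$.

For a link $\gamma$ of length $\ell_\gamma(t)$, parametrized by arc length, define

$$
g_\gamma\triangleq-\frac1{\ell_\gamma}\int_\gamma x'^\top Qx'\,ds=-\frac{\dot\ell_\gamma}{\ell_\gamma}-d_\gamma,\qquad
d_\gamma\triangleq\frac1{\ell_\gamma}\int_\gamma x'^\top Dx'\,ds>0. \tag{10}
$$

The equality holds because the length is stationary with respect to the reflection points.

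Let $\gamma$ start at the corner $z$, and let $\rho,\omega>0$. The *gate* of $\gamma$ consists of the states for which

- $|x-z|=\rho$,
- the direction of $x-z$ differs from the initial direction of $\gamma$ by an offset in $[-\omega,\omega]$,
- $|\dot e/\sqrt{2H}-(x-z)/\rho|\le\omega^2$.

All quantities are evaluated at the time of the state, and either of the two identified corners may serve as $z$. A continuous path of states *crosses* the gate if it lies in the gate and its endpoints have offsets $-\omega$ and $\omega$.

**Lemma 3.** *Let finitely many two-link chains $(\gamma,\gamma')$ be given, each on a compact interval of times modulo $T$. For every $\varepsilon>0$ there are $\rho,\omega,\kappa>0$ with the following property. Every path of $\kappa$-fast states, with times in the relevant interval, that crosses the gate of $\gamma$ has a subpath that the flow carries, with continuous flight time, to a path crossing the gate of $\gamma'$. The increments of $t$ and $\ln\sqrt{2H}$ during this flight are*

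$$
\frac{\Delta}{\sqrt{2H}}(\ell_\gamma+\varepsilon_1)\quad\text{and}\quad\frac{\Delta}{\sqrt{2H}}(g_\gamma\ell_\gamma+\varepsilon_2),\qquad|\varepsilon_1|,|\varepsilon_2|\le\varepsilon. \tag{11}
$$

*Proof.* Take $\rho$ so small that the $2\rho$-discs about the corners meet the links only along their initial and final segments, and meet no nonadjacent side. Constants in $\mathcal O(\omega)$ may depend on $\rho$.

First consider a limit path of Lemma 2 that starts in the gate with offset $a$. For small $\omega$, it makes the same reflections as $\gamma$ until it approaches the final corner $z'$. After unfolding, its signed miss distance from $z'$ is $\ell_\gamma\sin a+\mathcal O(\omega^2)$. By item 3, it leaves the $\rho$-disc about $z'$ transversally at $s=\ell_\gamma+\mathcal O(\omega)$.

Let $\phi$ be the final direction of $\gamma$ and $\phi'$ the initial direction of $\gamma'$. If the miss distance is nonzero, unfolding the corner shows that the exit point has polar angle $\operatorname{dist}(\phi\pm\pi,2\Omega\mathbb Z)+\mathcal O(\omega)$. The sign is determined by the side on which $z'$ is missed. Since $\pi-2\Omega=\mp2\eta$, the two leading terms are

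$$
\phi_-=|\phi-2\eta|,\qquad\phi_+=\min\{\phi+2\eta,\ 2\Omega-\phi-2\eta\}.
$$

Condition (9) says exactly that $\phi_-<\phi'<\phi_+$. For small $\omega$, two facts follow.

- The limit paths with $a=\pm\omega$ exit on opposite sides of $[\phi'-2\omega,\phi'+2\omega]$.
- A limit path that exits within this interval has hit $z'$, and so leaves radially.

Now let $\kappa$ be small. By Lemma 2 and compactness, true solutions also exit transversally, so their exit time and exit angle are continuous along the given path. The first fact and the intermediate value theorem give a subpath whose exit angles run through $[\phi'-\omega,\phi'+\omega]$. By the second fact and item 1, its exit states satisfy the velocity condition of the new gate.

Every limit of flights from this subpath is $\mathcal O(\omega)$-close to $\gamma$, except for pieces of total length $\mathcal O(\rho)$. Also, (7) gives $\frac d{dt}\ln\sqrt{2H}=-x'^\top Qx'+\mathcal O(\kappa)$. The $L^2$ convergence of $x'$ therefore gives (11) when $\rho$, $\omega$, $\kappa$ are chosen small in this order. ∎

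### C. Scheduling the loops

Iterating Lemma 3 realizes a prescribed sequence of links, as in a topological horseshoe [17]. That sequence must be fixed in advance, whereas the best loop depends on the time. The two are kept synchronized by making one switch slightly early. This is the phase stability principle of the synchrotron [18].

**Lemma 4.** *Let finitely many loops depend smoothly and $T$-periodically on $t$, with any two joined by a chain at every $t$. Suppose that*

$$
0<\lambda'<\frac1T\int_0^T\max_\gamma g_\gamma(t)\,dt.
$$

*Then there are $t_0$ and $\kappa_0>0$ with the following property. Whenever $\Delta$, $H_0>0$ and $\tilde\theta_0$ satisfy (8) with $\kappa=\kappa_0$, some solution with $H(t_0)=H_0$ and $\tilde\theta(t_0)=\tilde\theta_0$ has growth rate greater than $\lambda'$. In particular, $\Lambda(\Delta)>\lambda'$ for all $\Delta<\kappa_0$.*

*Proof. Step 1: the schedule.* A schedule consists of times $t_0\le\dots\le t_m=t_0+T$ and a loop $\gamma_j$ for each phase $[t_{j-1},t_j]$. Indices are cyclic, and $g_j,\ell_j,d_j$ refer to $\gamma_j$. Put

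$$
J=\sum_j\int_{t_{j-1}}^{t_j}g_j\,dt,\qquad c_j=g_j(t_j)-g_{j+1}(t_j).
$$

For large $m$, some schedule has $J>\lambda'T$. Maximize $J$ over schedules with at most that many phases, and take a maximizer with the fewest phases. It has at least two, since one loop alone gives $J<0$ by (10). Maximality gives $c_j=0$ for every $j$.

The function $t\mapsto\int_t^{t_1}(g_1-g_2)$ is nonnegative on $[t_0,t_1]$ and positive at $t_0$. Its derivative vanishes at its first zero. Arbitrarily close to that zero, on its left, there are therefore points where $g_1-g_2$ is positive and arbitrarily small. Move $t_1$ to such a point. Then $J>\lambda'T$ still holds, $c_1>0$ is as small as desired, and all other $c_j$ vanish.

*Step 2: phase stability.* For phase $j$, consider

$$
\frac{dt}{d\varsigma}=\ell_j(t)\exp(-u),\qquad\frac{du}{d\varsigma}=g_j(t)\ell_j(t)\exp(-u). \tag{12}
$$

Choose $\varsigma$-durations $n_j$ so that the solution from $(t_0,0)$ ends phase $j$ at $t=t_j$. Let $\Phi$ be the composition of these flows followed by subtraction of $(T,J)$. It fixes $(t_0,0)$.

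For a variation $(\delta t,\delta u)$, the quantity $w=\delta u-g_j\delta t$ is constant in each phase and jumps by $c_j\delta t$ at $t_j$. By (10),

$$
\frac{d\,\delta t}{dt}=-(2g_j+d_j)\delta t-w.
$$

Starting the period just after $t_1$ shows that the derivative of $\Phi$ is similar to

$$
\begin{pmatrix}a&-a'\\c_1a&1-c_1a'\end{pmatrix},\qquad a=\exp\Big(-2J-\sum_j\int_{t_{j-1}}^{t_j}d_j\,dt\Big)\in(0,1).
$$

Here $a'>0$ stays bounded as $c_1\to0$. The determinant is $a$ and the trace is $1+a-c_1a'$, so both eigenvalues lie in the open unit disc for small $c_1>0$. The fixed point thus has arbitrarily small compact neighborhoods $U$ with $\Phi(U)\subset\operatorname{int}U$.

*Step 3: true solutions.* Fix a chain from $\gamma_j$ to $\gamma_{j+1}$ on a neighborhood of each $t_j$. For the cycles $k=0,1,\dots$, put

$$
S_k=\sqrt{2H_0}\exp(kJ),\qquad h_k=\Delta/S_k.
$$

In cycle $k$ prescribe, for $j=1,\dots,m$, first $\lfloor n_j/h_k\rfloor$ passages of $\gamma_j$ and then the intermediate links of the $j$th chain.

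Use the variables $t-kT$ and $u=\ln(\sqrt{2H}/S_k)$. By (11), each passage of a loop is an Euler step for (12) of size $h_k$, with error $\mathcal O(\varepsilon h_k)$. The chains add $\mathcal O(h_k)$ in total. By Gronwall's inequality, a cycle that starts in $U$ follows (12) with error $\mathcal O(\varepsilon+h_k)$. Choose $U$, then $\varepsilon$, then $\kappa_0$ small. Every switch then occurs where its chain is valid, and the next cycle starts in $U$.

During cycle $k$, $H\ge c^{-1}H_0\exp(2kJ)$, while $\|\tilde\theta\|\le\|\tilde\theta_0\|+c\Delta(k+1)$ by (6). All states thus remain $c\kappa_0$-fast, and Lemma 3 applies inductively at every step.

Begin at time $t_0$ with the arc of the first gate, with $\tilde\theta=\tilde\theta_0$ and with radial velocities chosen so that $H=H_0$. The successive subpaths give nested nonempty compact subsets of this arc. A point of their intersection follows the whole sequence. At the gates of cycle $k$ its speed $\|\dot e\|$ is comparable to $S_k$, so its growth rate is at least $J/T>\lambda'$. ∎

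### D. Connecting the loops

Suppose $|N_{12}|<N_{11}$, and draw the sides parallel to the $x_1$-axis horizontally. The two obtuse corners are then opposite vertices of a rectangle contained in the table. Its width $l$ and height $h$ satisfy

$$
\frac lh=\frac{N_{11}-|N_{12}|}{\sqrt{\det N}}. \tag{13}
$$

For odd $m$, let $\zeta_m$ be the *zigzag* link that joins these corners and crosses the height $m$ times. Its length is $\sqrt{l^2+m^2h^2}$, and both ends have direction $\arctan(mh/l)$. The regular directions at the obtuse corner form the interval $(\eta,\pi/2)$, so $\zeta_m$ is a loop for large $m$.

If also $|N_{12}|<N_{22}$, there is a second family of zigzags between the other two sides. The short diagonal $\zeta_1$ then makes an acute angle with both sides, so it is a loop. Its direction is denoted by $\phi_0$.

**Lemma 5.** *If $0<|N_{12}|<\min\{N_{11},N_{22}\}$, then every link that ends at the obtuse corner in a regular direction is joined by a chain to the short diagonal.*

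*Proof.* Glue two copies of the table along their boundaries, and identify $x$ with $-x$ in each copy. The result is a flat sphere with four cone points:

- the obtuse corner $O$, of angle $\pi+2\eta$;
- the acute corner $A$, of angle $\pi-2\eta$;
- the two centers, each of angle $\pi$.

Geodesic arcs with no cone point in their interior give billiard trajectories. An arc from $O$ to a center with regular initial direction extends by central symmetry to a loop.

A *star* is a triple of simple geodesic arcs from $O$ to the other three cone points, disjoint except at $O$. The three angles between them are its *gaps*, and they sum to $\pi+2\eta$. Call the star convex if each gap is less than $\pi$. Cutting along a convex star, as in the star unfolding [19], gives a convex quadrilateral $AO_1O_2O_3$. Its angles at the $O_i$ are the gaps, and the centers are the midpoints of $O_1O_2$ and $O_2O_3$. The triangle $O_1AO_3$ is isosceles with base angles $\eta$.

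A gap of size $\psi$ can be subdivided. Join its vertex, inside the quadrilateral, to the cone point whose arc does not bound that gap, and replace the old arc by this segment. The new star has the two parts of $\psi$ and $\pi+2\eta-\psi$ as its gaps. It is therefore convex if $\psi>2\eta$.

The intervals $(0,\phi_0)$ and $(\phi_0,\Omega)$ are gaps of convex stars, each formed by a side and the two half short diagonals. Subdivide them repeatedly as long as some part exceeds $2\eta$. Such a part lies in $(2\eta,\pi/2)$, the quadrilaterals have fixed area, and arc lengths are bounded below. The arcs bounding such a part thus have bounded length. There are only finitely many such arcs, so the process stops.

The result is a partition of $[0,\Omega]$ into gaps of size at most $2\eta$, in which adjacent arcs end at different cone points. A gap next to an arc to $A$ exceeds $\eta$. The two sides are arcs to $A$, so all interior division points are regular, and the arcs to centers give loops. Consecutive loops are connected as follows.

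- If they are less than $2\eta$ apart, they are compatible.
- If an arc to $A$ with direction $\phi$ lies between them, use the diagonal $O_1O_3$ of a convex star containing that arc. It is a link with end directions $\phi\pm\eta$. These are regular and lie within $\eta$ of the two loops.
- Otherwise they bound a gap of exactly $2\eta$. Subdividing once more gives the triangle $AO_1O_3$, with $O_2$ on its base. After relabeling, one center $Z$ satisfies $|O_1Z|\le\frac14|O_1O_3|<|AZ|$, so $\angle O_1AZ<\eta$. Attach a copy $AO_0O_1$ of the triangle across the cut $AO_1$. The quadrilateral $AO_0O_1Z$ is convex, so $O_0Z$ is an arc to a center that starts strictly inside the gap. Its loop is compatible with both given loops.

Thus all these links are joined to the short diagonal. Every regular direction lies within $\eta$ of an end of one of them, which completes the proof. ∎

**Lemma 6.** *If*

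$$
0<|N_{12}|\le0.3\min\{N_{11},N_{22}\}, \tag{14}
$$

*then the long diagonal is a loop and is joined by a chain to the short diagonal.*

*Proof.* Let $a_1\le a_2$ be the side lengths, and measure directions from the shorter side. In this proof $\Omega=\pi/2-\eta$. By (14), $\sin\eta\le0.3a_1/a_2$, so $\eta<0.305$.

The long diagonal has direction $\phi_1\ge\Omega/2$ at both ends. Since $a_1\cos2\eta>a_2\sin\eta$,

$$
\tan(\Omega-\phi_1)=\frac{a_1\cos\eta}{a_2+a_1\sin\eta}>\tan\eta.
$$

The long diagonal is therefore a loop.

Unfold the table along one side of the repeated long diagonal. This gives a strip of half-tables $A_kO_kA_{k+1}$ and $O_kA_{k+1}O_{k+1}$, $k\ge0$, with $|A_kO_k|=a_1$ and $|O_kA_{k+1}|=a_2$. The outer boundary $A_0A_1\cdots$ consists of long diagonals and has interior angles $\pi-2\eta$, so its vertices lie on a circle. The inner boundary $O_0O_1\cdots$ consists of short diagonals.

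Turn a ray from $A_0$ into the strip by an angle $\beta$ from $A_0A_1$. Let $\beta_*>0$ be the least angle at which it meets the inner boundary before leaving the strip. It first does so at a vertex $O_k$, so $A_0O_k$ is a link with initial direction $\phi'=\phi_1-\beta_*$.

In suitable coordinates $A_0=(0,0)$, $O_0=(a_1\cos\eta,a_1\sin\eta)$, $A_1=O_0+(0,a_2)$ and $O_1=(2a_1\cos\eta,a_2)$. The segment $A_0O_1$ lies in the strip, and hence

$$
\phi'\ge\arctan\frac{a_2}{2a_1\cos\eta}-\eta\ge\arctan\frac12-\eta>\frac\eta2. \tag{15}
$$

In particular $k\ge1$. The final direction of $A_0O_k$ is $\phi'+2k\eta$. It is at most $\phi_0$, since the link arrives inside the triangle $O_{k-1}A_kO_k$, and so it is regular. By Lemma 5, it remains to join the long diagonal to $A_0O_k$.

If $\beta_*<\eta$, then $\phi_1+\phi'>\Omega-\eta>2\eta$. Thus $\phi_1$ and $\phi'$ satisfy (9), and the proof is complete.

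Otherwise put $j_*=\lfloor\beta_*/\eta\rfloor-1$. By the inscribed angle theorem, the ray with $\beta=j\eta<\beta_*$ is the chord $A_0A_{j+1}$. This is a link with end directions $\phi_1\mp j\eta$. The chord with $j=j_*+1$ still lies in the closed strip, so $(j_*+1)\eta\le\min\{\phi_1,\Omega-\phi_1\}$.

The chords with $j\le j_*$ thus have their end directions in $[\eta,\Omega-\eta]$. Corresponding ends of consecutive chords differ by $\eta$ and are compatible. Traversing the chords in alternating senses gives a chain from the long diagonal that ends in the direction $\phi=\phi_1-j_*\eta$. Now $\eta\le\phi-\phi'<2\eta$, and (15) gives

$$
2\eta<\phi+\phi'<2\phi_1<2\Omega-2\eta.
$$

Hence $A_0O_k$ can follow this chain. ∎

## V. Stability Analysis

This section states and proves the main results for the system (2), (3) with a smooth periodic desired trajectory. A sufficient damping condition comes first. It is a direct refinement of the Lyapunov argument in [1].

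**Theorem 1.** *Let $n$ be arbitrary and use the logarithmic barrier. Suppose that*

$$
\xi^\top\left(D+\tfrac12\dot N(t)-N(t)\alpha\right)\xi>0\qquad\text{for all }t\text{ and all }\xi\ne0. \tag{16}
$$

*Then, for all sufficiently small $\Delta$, every solution starting inside the constraint set has bounded signals, and $e,\dot e\to0$.*

*Proof.* Let $V=\frac12r^\top Mr+B+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$. By (5) and Property 2,

$$
\begin{aligned}
\dot V&=r^\top\left[M\alpha-D-C(q,\dot q_d)\right]\dot e+r^\top C(q,\dot q)\alpha e+\mathcal O(\|e\|\|r\|)-e^\top K_e\alpha e\\
&\le-r^\top(Q-N\alpha)r+c\Delta\|r\|^2+c\|e\|\|r\|-\Delta^{-2}\min_i(k_i\alpha_i)\|e\|^2.
\end{aligned}
$$

For small $\Delta$, this is at most $-c^{-1}(\|r\|^2+\|e\|^2)$. Thus $V$ is bounded and $e$ stays in a compact subset of the constraint set. All signals are then bounded, and Barbalat's lemma gives the convergence. ∎

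The next theorem shows that some lower bound on the damping is unavoidable.

**Theorem 2.** *Let $n=2$ and $0<|N_{12}(t)|<N_{11}(t)$ for all $t$. Suppose that the ratio (13) is not constant. There is $d_0>0$, depending only on $N(\cdot)$, such that $\|D\|<d_0$ implies*
$$\liminf_{\Delta\to0}\Lambda(\Delta)>0$$
*for either barrier and for all $\alpha$, $\Gamma$ and $k_i$.*

*Proof.* For a large odd $m$, the zigzags $\zeta_m$ and $\zeta_{m+2}$ are compatible loops at every $t$. The ratio of their lengths is a strictly monotone function of (13), so it is not constant. By (10) and periodicity,

$$
\int_0^T\max\{g_{\zeta_m},g_{\zeta_{m+2}}\}\,dt\ge\frac12\int_0^T\left|\frac d{dt}\ln\frac{\ell_{\zeta_m}}{\ell_{\zeta_{m+2}}}\right|dt-T\|D\|\max_t\|N^{-1}\|.
$$

The right side is positive for small $\|D\|$, and Lemma 4 applies. ∎

The main theorem gives the exact rate.

**Theorem 3.** *Let $n=2$, let (14) hold for all $t$, and let $\lambda$ be given by (1). For either barrier and all positive gains,*

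$$
\lim_{\Delta\to0}\Lambda(\Delta)=\max\{\lambda,0\}.
$$

*If $\lambda<0$ and $\Delta$ is sufficiently small, then $\|\dot q\|$ grows at most like $\sqrt t$. In that case it is bounded along every solution for which $\hat\theta$ is bounded.*

*Proof. Lower bound.* Write $g(t,v)=-v^\top Qv/v^\top Nv$. The two diagonals have rates $g(t,v_3)$ and $g(t,v_4)$. The vectors $v_1,v_2$ are normal to the sides of $P_t$. Hence the rates of the two families of zigzags converge uniformly to $g(t,v_1)$ and $g(t,v_2)$ as $m\to\infty$.

By Lemmas 5 and 6, all these loops are joined to the short diagonal, and hence to each other. If $\lambda>0$, Lemma 4 therefore applies with any $\lambda'\in(0,\lambda)$. Since $\Lambda\ge0$, it follows that $\liminf_{\Delta\to0}\Lambda(\Delta)\ge\max\{\lambda,0\}$.

*Upper bound.* Fix $\varepsilon>0$ and put $\bar g(t)=\max_jg(t,v_j)+\varepsilon$. The first step is to find a smooth periodic matrix $L(t)$ such that

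$$
L_{11}>|L_{12}|,\qquad L_{22}>|L_{21}|,\qquad \xi^\top(NL-Q)\xi<\bar g\,\xi^\top N\xi\quad(\xi\ne0). \tag{17}
$$

At a fixed time, consider the quadratic form $f(\xi)=\xi^\top(\bar gN+Q)\xi$ and the four forms

$$
f_1^\pm(\xi)=(N\xi)_1(\xi_1\pm\xi_2),\qquad f_2^\pm(\xi)=(N\xi)_2(\xi_2\pm\xi_1).
$$

A combination of the $f_i^\pm$ with positive coefficients equals $\xi^\top NL\xi$ for some $L$ satisfying the first two conditions in (17). It thus suffices to make $f$ positive definite by subtracting such a combination.

Regard quadratic forms as linear functions of $\xi\xi^\top$. If no combination works, convex separation gives a positive semidefinite $\Sigma$ of trace one with $f(\Sigma)\le0$ and all $f_i^\pm(\Sigma)\ge0$.

The positive semidefinite $2\times2$ matrices of trace one form a disc, and the four matrices $v_jv_j^\top/\|v_j\|^2$ lie on its boundary. The form $f_1^\pm$ vanishes at $v_2$ and at $(1,\mp1)$. At the other two vectors,

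$$
f_1^\pm(v_1)=(N_{22}\mp N_{12})\det N>0,\qquad f_1^\pm(1,\pm1)=2(N_{11}\pm N_{12})>0.
$$

The same holds for $f_2^\pm$ with the indices exchanged. The inequalities $f_i^\pm\ge0$ therefore define exactly the quadrilateral with these four vertices. Since $f>0$ at every vertex, $f(\Sigma)>0$, a contradiction. The conditions (17) are open and convex in $L$, so a partition of unity gives a smooth periodic $L(t)$.

Now define
$$W\triangleq H+\dot e^\top M(q)Le.$$
By (7),

$$
\dot W=\dot e^\top(NL-Q)\dot e-\nabla B^\top Le+\mathcal O(\Delta R).
$$

Put $x=e/\Delta$. The first two conditions in (17) give

$$
b'(x_i)(Lx)_i\ge|b'(x_i)|\left(L_{ii}|x_i|-|L_{i,3-i}|\right)\ge c^{-1}|b'(x_i)|-c.
$$

Together with (4) for small $\mu$, this yields $-\nabla B^\top Le\le2\bar gB+c$. Hence $\dot W\le2\bar gE+c+c\Delta R$. Since $|W-E|\le c\Delta(1+E+\|\tilde\theta\|)$, for small $\Delta$

$$
\dot W\le(2\bar g+c\Delta)W+c(1+\|\tilde\theta\|). \tag{18}
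$$

The mean of $\bar g$ is $\lambda+\varepsilon$, and $\tilde\theta$ grows at most linearly by (6). Thus $\Lambda(\Delta)\le\max\{\lambda+\varepsilon+c\Delta,0\}$. Letting $\Delta\to0$ and then $\varepsilon\to0$ proves the limit.

If $\lambda<0$, choose $\varepsilon$ and $\Delta$ so that the coefficient of $W$ in (18) has negative mean. Then $E$ grows at most linearly, and it is bounded whenever $\tilde\theta$ is. ∎

**Corollary 1.** *Theorem 1 is false if the coefficient $\frac12$ in (16) is replaced by any $\nu\in[0,\frac12)$.*

*Proof.* Take a planar two-link arm with both links driven from the base. In absolute angles, and with suitable link parameters,

$$
M=\begin{pmatrix}1&m\\m&1\end{pmatrix},\qquad m=0.3\cos(q_1-q_2).
$$

Let $D=dI$ with $\nu<d<\frac12$. Choose $q_d$ so that $m(t)\in[0.1,0.2]$ is a smoothed triangular wave, with $|\dot m|\le1$ and equality outside a small fraction of the period. For small $\alpha$, the modified condition (16) holds.

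The vectors $(1,\pm1)$ are eigenvectors of both $N$ and $Q$, so the maximum in (1) is attained at one of them. Hence

$$
\lambda=\frac1T\int_0^T\max_\pm\frac{-d\mp\dot m/2}{1\pm m}\,dt.
$$

The integrand is bounded, and it is at least $(\frac12-d)/1.2$ wherever $|\dot m|=1$. So $\lambda>0$ when the smoothed fraction is small. Theorem 3 then gives exponentially growing solutions for all small $\Delta$. ∎

**Remark 1.** The growing solutions need no large initial energy as the constraint is tightened. Fix any initial parameter estimate. For the logarithmic barrier, (8) holds with an $H_0$ independent of $\Delta$. For the tangent barrier $\sigma=\Delta^2$, so every fixed $H_0>0$ suffices once $\Delta$ is small. The torque along these solutions is unbounded, since a bounded torque permits at most linear growth of the velocity.

**Remark 2.** Theorems 2 and 3 are worst-case statements. Continuous dependence gives open sets of initial states whose velocity exceeds any prescribed level, but the growing solutions are not claimed to have positive measure. Likewise, $\lambda<0$ is not claimed to imply asymptotic tracking. The theorem of [1] is unaffected, since it retains $v_R$.

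## VI. Conclusions

A narrow position barrier cannot in general replace the damping in desired model compensation based control. The corners of the joint-wise constraint set can transfer energy between different oscillations of the error, and a periodically varying inertia can then amplify that energy exponentially. For two joints satisfying (14), the limiting worst-case rate is the positive part of (1). Open problems include the exact rate for stronger coupling and for more joints, and the boundedness of the parameter estimates when $\lambda<0$.
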